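\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\begin{description}\item[Proof.]}{\item[$\Box\Box\Box$]\mbox{}\end{description}}
\newcommand{\co}{{\sim}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}

\title{A Complete Deterministic Logic of the Bayesian Conditional under Strictly Positive Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{flushleft}
\rule{130pt}{1pt}\\
$h^2+t^2\ge ht+th$\\
\emph{Two throws of one coin agree at least as often as they differ}\\[-4pt]
\rule{70pt}{1pt}
\end{flushleft}

\begin{abstract}
Dambreville's Deterministic Bayesian Logic (DBL) was designed as the logic underlying the Bayesian conditional, with unrestricted nesting and without numbers.
We determine which sequents hold in all the models of DBL that carry a strictly positive real probability obeying Bayes' rule.
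DBL does not prove them all.
One further scheme, written with the conditional and the classical connectives only, makes it complete.
The completed logic is decidable and is not finitely axiomatizable.
Completeness rests on a representation theorem: a model satisfies the scheme if and only if it carries a strictly positive Bayesian probability with values in some ordered field.
These results also hold for two weaker logics, one of which covers van Fraassen's conditional.
Finally, Bayes' rule is recovered from a symmetry.
In a model with more than four events, the probabilities invariant under a logically defined congruence are exactly the mixtures of the invariant Bayesian ones.
They exist if and only if the model contains no paradoxical covering.
\end{abstract}

\section{Introduction}
A conditional probability is usually a quotient of two numbers.
According to Stalnaker's thesis~\cite{stalnaker}, it is also the probability of a proposition $(\psi|\phi)$, so that:
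\begin{equation}\label{bayes}
P\bigl((\psi|\phi)\bigr)\,P(\phi)=P(\phi\wedge\psi)\,.
\end{equation}
A probability is called \emph{Bayesian} here when (\ref{bayes}) holds for all $\phi$ and $\psi$, including those which contain conditionals.

Dambreville~\cite{dbl} set out to describe this conditional before any probability is introduced.
In his view, its logic should consist of the behaviors shared by all its strictly positive probabilistic instances.
He extrapolated five axioms from such behaviors and obtained the logic DBL.
Two questions follow from this program:
\begin{enumerate}
\item Has the logic been found? That is, do the axioms prove every sequent which holds in all the models carrying a strictly positive Bayesian probability?
\item Does the probability come from the logic? That is, can one tell from the conditional alone that a Bayesian probability exists?
\end{enumerate}
The purpose of this paper is to answer both questions.
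The related work is recalled first.

\paragraph{Lewis triviality.}
Lewis~\cite{lewis} proved that, outside trivial cases, (\ref{bayes}) cannot hold throughout a class of probabilities closed under conditioning.
Hall~\cite{hall} showed, under mild assumptions, that a non-trivial Bayesian probability has no atom and that distinct ones are orthogonal.
Such results give necessary conditions.
In the other direction, van Fraassen~\cite{fraassen}, Dambreville~\cite{dbl,dambreville2} and Bacon~\cite{bacon} construct particular conditionals to which classical probabilities extend.
Our problem is to find a necessary and sufficient condition on a conditional which is given in advance.

\paragraph{Conditional algebras and conditional logics.}
Complete logics are known for several structures which satisfy a restricted form of~(\ref{bayes}).
Flaminio, Godo and Hosni~\cite{fgh} treat Boolean combinations of unnested conditionals.
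Dorr and Mandelkern~\cite{dorr} axiomatize van Fraassen's sequence semantics, where the equation holds for a restricted class of antecedents.
No restriction on nesting is made here.

\paragraph{Probabilistic logics.}
The closest precedent concerns comparative probability.
Kraft, Pratt and Seidenberg~\cite{kps} and Scott~\cite{scott} characterized the finite orderings induced by a probability by means of a cancellation scheme.
This scheme gives a complete logic~\cite{segerberg,gardenfors}.
That problem is linear, whereas (\ref{bayes}) is not.
Domotor~\cite{domotor} studied cancellation conditions for orderings of products of events.
The complete non-linear calculi of~\cite{fhm,iimm} have polynomials in probabilities as part of their language.
The language of DBL has neither arithmetic nor an ordering by likelihood.
It will appear that the conditional replaces both: up to a common factor, monomials of any degree can be realized as disjoint events of the model itself.

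\paragraph{Contribution.}
Three logics are treated together: DBL, its weakening DBL$_\ast$ from~\cite{dbl}, and a still weaker logic DBL$_0$ which covers van Fraassen's conditional.
One scheme, b6, is added to them.
The following results are proved for each.
\begin{itemize}
\item A model satisfies b6 if and only if it carries a strictly positive Bayesian probability with values in an ordered field (proposition~\ref{representation}).
\item With b6, the logic is sound and complete for its models carrying a strictly positive real Bayesian probability, and even for one such model. It is decidable (proposition~\ref{completeness}).
\item No finite set of axioms can replace b6 (proposition~\ref{nonfinite}).
\item In a model with more than four events, the extreme points among the probabilities invariant under congruence are exactly the Bayesian ones (proposition~\ref{definetti}). An alternative in the style of Tarski follows.
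\end{itemize}
We also obtain a single model which is complete for the sequents of DBL itself, a problem left open in~\cite[\S4.1]{dbl}.

Section~\ref{sec:logic} defines the logics.
Section~\ref{sec:models} constructs models and studies their structure.
Section~\ref{sec:proba} proves the results on probability.
The more technical proofs are in the appendices.

\section{Definition of the logic}\label{sec:logic}
\subsection{Logical traces of the arithmetic of probability}
This paragraph is informal.
Call $\psi$ independent of $\phi$ when $(\psi|\phi)$ is equivalent to $\psi$.
Then (\ref{bayes}) gives $P(\psi\wedge\phi)=P(\psi)P(\phi)$, and similarly with $\neg\phi$.
\begin{itemize}
\item Think of a list of propositions as a bet on separate trials, one for each entry.
Merging two independent entries into their conjunction leaves the value of the bet unchanged.
Entries common to two bets may be cancelled, if they are possible.
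Logic alone can thus certify that two lists have the same value.
\item Let $\xi,\zeta,\eta,\eta'$ be the outcomes \emph{heads--heads}, \emph{tails--tails}, \emph{heads--tails}, \emph{tails--heads} of two throws of a coin.
The lists $(\xi,\zeta)$ and $(\eta,\eta')$ have the same value, and so have $\eta$ and $\eta'$.
These two facts imply $P(\xi)+P(\zeta)\ge P(\eta)+P(\eta')$.
Hence a disjoint union of agreements is never a strict part of the union of the corresponding disagreements.
\end{itemize}
The last sentence mentions no number.
It is the missing axiom.

\subsection{Language and sequents}
Formulas are built from countably many atoms by $\neg$, $\rightarrow$ and $(\cdot|\cdot)$.
The other classical connectives are abbreviations, and $\psi\times\phi$ stands for $(\psi|\phi)\leftrightarrow\psi$.
A sequent $\Gamma\vdash\Delta$ is a pair of finite lists of formulas.
It is read: if every formula of $\Gamma$ is the sure event, then so is some formula of $\Delta$.

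\subsection{Rules and axioms}
All the systems contain $\vdash\phi$ for every instance $\phi$ of a classical tautology, and the sequents $\phi,\phi\rightarrow\psi\vdash\psi$.
They have two rules.
CUT infers $\Gamma,\Gamma'\vdash\Delta,\Delta'$ from $\Gamma\vdash\Delta,\phi$ and $\Gamma',\phi\vdash\Delta'$.
STRUCT allows weakening, contraction, permutation, and the deletion of $\top$ on the left and of $\bot$ on the right.

The logic DBL$_0$ has in addition all the instances of:
\begin{description}
\item[b1.] $\phi\rightarrow\psi\vdash\neg\phi,(\psi|\phi)$\,,
\item[b2.] $\vdash(\psi\rightarrow\eta|\phi)\rightarrow\bigl((\psi|\phi)\rightarrow(\eta|\phi)\bigr)$\,,
\item[b3.] $\vdash(\psi|\phi)\rightarrow(\phi\rightarrow\psi)$\,,
\item[b4.] $\vdash\neg(\neg\psi|\phi)\leftrightarrow(\psi|\phi)$\,,
\item[e.] $\neg\phi\vdash\psi\times\phi$\,,
\item[r.] $\phi\leftrightarrow\phi',\psi\leftrightarrow\psi'\vdash(\psi|\phi)\leftrightarrow(\psi'|\phi')$\,,
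\item[p.] $\psi\times\phi,\phi\vee\psi\vdash\phi,\psi$\,.
\end{description}
DBL$_\ast$ and DBL are obtained by adding, respectively:
\begin{description}
\item[b5.weak.A.] $\psi\times\phi\vdash\psi\times\neg\phi$ and $\psi\times\neg\phi\vdash\psi\times\phi$\,,
\item[b5.] $\psi\times\phi\vdash\phi\times\psi$\,.
\end{description}
These two are Dambreville's logics, since he derives e, r and p in both~\cite[\S3.1]{dbl}.
From now on, $L$ denotes any of the three logics.

\paragraph{Certificates.}
Let $\Lambda,\Lambda'$ be finite lists of formulas.
A \emph{certificate} for $\Lambda$ and $\Lambda'$ consists of pairs of formulas $(\delta_j,\gamma_j)$, indexed by the union of two disjoint finite sets $J$ and $J'$, of a choice $\gamma_j^\ast\in\{\gamma_j,\neg\gamma_j\}$ for each $j$, and of a bijection between the entries of the two lists:
$$
\Lambda,\ (\delta_j\wedge\gamma_j)_{j\in J},\ (\delta_j,\gamma_j)_{j\in J'}
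\qquad\mbox{and}\qquad
\Lambda',\ (\delta_j,\gamma_j)_{j\in J},\ (\delta_j\wedge\gamma_j)_{j\in J'}\,.
$$
Each pair $(\delta_j,\gamma_j)$ contributes two entries.
The \emph{hypotheses} of the certificate are the formulas $\delta_j\times\gamma_j^\ast$, and the formulas $\alpha\leftrightarrow\alpha'$ for matched entries $\alpha,\alpha'$.
Its \emph{exceptions} are the negations of all the entries.

\paragraph{The axiom of squares.}
For $1\le i\le n$, take formulas $\xi_i,\zeta_i,\eta_i,\eta_i'$, a certificate for $(\xi_i,\zeta_i)$ and $(\eta_i,\eta'_i)$, and a certificate for $(\eta_i)$ and $(\eta_i')$.
Let $\Gamma$ list their hypotheses, together with $\neg(\alpha\wedge\alpha')$ for any two of the $2n$ entries $\xi_1,\zeta_1,\dots,\xi_n,\zeta_n$.
Let $\Delta$ list their exceptions.
The scheme is:
\begin{description}
\item[b6.] $\displaystyle\Gamma,\ \bigvee_i(\xi_i\vee\zeta_i)\rightarrow\bigvee_i(\eta_i\vee\eta'_i)\ \ \vdash\ \ \Delta,\ \bigvee_i(\eta_i\vee\eta'_i)\rightarrow\bigvee_i(\xi_i\vee\zeta_i)$\,.
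\end{description}
The logic obtained by adding all these sequents to $L$ is denoted $L^+$.

\section{Models}\label{sec:models}
\subsection{Definitions}
Boolean algebras are written with $\cup,\cap,\co,\emptyset,\Omega$, and satisfy $\emptyset\ne\Omega$.
Their elements are called events.
An event is \emph{proper} if it differs from $\emptyset$ and $\Omega$.
The subalgebra generated by $A,B,\dots$ is $\langle A,B,\dots\rangle$.

\paragraph{Conditional models.}
A \emph{model} $\M$ is a Boolean algebra with a binary operation $f$ such that:
\begin{description}
\item[m1.] For $A\ne\emptyset$, the map $f(\cdot,A)$ is a Boolean endomorphism, $f(A,A)=\Omega$, and $A\cap f(B,A)=A\cap B$. Moreover $f(B,\emptyset)=B$.
\item[m2.] If $f(D,A)=D$, $D\ne\emptyset$ and $A\ne\Omega$, then $D\setminus A\ne\emptyset$.
\end{description}
Every model is a model of DBL$_0$.
It is a model of DBL$_\ast$ if $f(D,A)=D$ implies $f(D,\co A)=D$.
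It is a model of DBL if $f(D,A)=D$ implies $f(A,D)=A$.

Put $A^\perp=\{D\,/\,f(D,A)=D\}$.
For $A\ne\emptyset$, condition m1 gives $f(B,A)=f(A\cap B,A)$.
Hence $A^\perp$ is the range of $f(\cdot,A)$.
It is a subalgebra, and its non-empty elements meet $A$.

Formulas are evaluated by reading $(\cdot|\cdot)$ as $f$.
A sequent is \emph{true} in $\M$ if every assignment which gives the value $\Omega$ to all its left formulas gives the value $\Omega$ to one of its right formulas.

\begin{proposition}\label{lindenbaum}
Let $\Sigma$ be a set of sequents closed under substitution.
A sequent is derivable in $L$ from $\Sigma$ if and only if it is true in every model of $L$ in which $\Sigma$ is true.
\end{proposition}
The argument is standard and is given in appendix~\ref{app:lind}.

\paragraph{Bayesian measures.}
A \emph{semifield} is a multiplicative abelian group $S$ with a commutative and associative addition, over which the product distributes.
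A zero is adjoined to it.
The positive elements of an ordered field form a semifield.
So does $\mathbf 1=\{1\}$, with $1+1=1$.

An \emph{$S$-measure} is a map $P$, additive on disjoint events, with $P(\emptyset)=0$, $P(\Omega)=1$ and $P(A)\in S$ for $A\ne\emptyset$.
An event $D$ is \emph{$P$-independent} of $A$ if:
$$
P(D\cap A)=P(D)P(A)\quad\mbox{and}\quad P(D\setminus A)=P(D)P(\co A)\,.
$$
An $S$-measure on a model is \emph{Bayesian} if every $D\in A^\perp$ is $P$-independent of $A$.
When $S$ lies in a field, this is equivalent to $P\bigl(f(B,A)\bigr)P(A)=P(A\cap B)$ for all $A,B$.
When $S$ is the positive part of an ordered field, $P$ is called a \emph{strictly positive Bayesian probability}.
Every model has a Bayesian $\mathbf 1$-measure, by m1 and m2.

\emph{Remark.}
Van Fraassen's conditional~\cite{fraassen} preserves unions and intersections of consequents, and satisfies $f(A,A)=\Omega$ and $A\cap f(B,A)=A\cap B$.
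If a strictly positive probability satisfies (\ref{bayes}) for it, then $f(\emptyset,A)=\emptyset$ for $A\ne\emptyset$, and m2 holds.
It is therefore a model of DBL$_0$, up to the convention on $f(\cdot,\emptyset)$.

\paragraph{Congruence and squares.}
A \emph{product pair} is a pair $(D,C)$ of non-empty events with $D\in C^\perp$ or $D\in(\co C)^\perp$.
In both cases $D\cap C\ne\emptyset$.
Let $\G$ be the abelian group with one generator $[A]$ for each non-empty event $A$, and with the relations:
$$
[D\cap C]=[D]\,[C]\quad\mbox{for every product pair }(D,C)\,.
$$
The element $[A]$ is the \emph{class} of $A$.
Events of the same class are \emph{congruent}.
Notice that $[\Omega]=1$, and that $[f(X,A)]=[X]/[A]$ for $\emptyset\ne X\subset A$.
Every Bayesian $S$-measure defines a group morphism $\G\to S$.

A \emph{square} is a quadruple $(X,Z;Y,Y')$ of non-empty events such that:
$$
[X][Z]=[Y][Y']\quad\mbox{and}\quad[Y]=[Y']\,.
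$$
Two lists of non-empty events have the same product in $\G$ exactly when their formal quotient is a product of defining relations and of their inverses.
Clearing denominators in this equality gives a certificate, and conversely.
Hence b6 is true in a model if and only if the model satisfies:
\begin{description}
\item[$\beta6$.] Let $(X_i,Z_i;Y_i,Y_i')$, $1\le i\le n$, be squares such that the $2n$ events $X_i,Z_i$ are pairwise disjoint.
Then $\bigcup_i(X_i\cup Z_i)$ is not strictly contained in $\bigcup_i(Y_i\cup Y'_i)$.
\end{description}

\subsection{Construction from partial models}
A \emph{partial model} of DBL$_0$ over $S$ consists of a countable Boolean algebra, an $S$-measure $P$, and, for each proper $A$, a \emph{finite} subalgebra $A^\perp$ whose elements are $P$-independent of $A$.
For DBL$_\ast$, it is also required that $A^\perp=(\co A)^\perp$.
For DBL, it is required that $D\in A^\perp$ if and only if $A\in D^\perp$, for proper $A$ and $D$; this implies the previous requirement.
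Whenever $A^\perp$ is not specified, it is $\{\emptyset,\Omega\}$.

\begin{proposition}\label{extension}
Every partial model of $L$ over $S$ embeds in a countable model of $L$ with a Bayesian $S$-measure extending $P$, in such a way that $D\in A^\perp$ implies $f(D,A)=D$.
\end{proposition}
The proof is in appendix~\ref{app:ext}.
It follows the step-by-step method of~\cite{fraassen,dbl}.
The additional points are that prescribed independences are kept, and that the symmetry b5 is maintained at every step.

\paragraph{Corollary.}
\emph{The following sequent is true in every model with a strictly positive Bayesian probability, and is not derivable in DBL:}
$$
\phi\times\psi,\ \phi'\times\psi',\ \phi\rightarrow\phi',\ \psi\rightarrow\psi',\ (\phi'\wedge\psi')\rightarrow(\phi\wedge\psi)\ \vdash\ \neg\psi,\ \phi'\rightarrow\phi\,.
$$
\begin{pf}
The left side gives $P(\phi)P(\psi)=P(\phi')P(\psi')$, with $P(\phi)\le P(\phi')$ and $P(\psi)\le P(\psi')$.
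If $P(\psi)>0$, then $P(\phi)=P(\phi')$, and the two events coincide.

Now take $\Omega=\{1,\dots,6\}$, $A=\{1,2\}$, $B=\{1,3\}$, $A'=\{1,2,4\}$ and $B'=\{1,3,5\}$.
Put $A^\perp=(\co A)^\perp=\langle B\rangle$ and $B^\perp=(\co B)^\perp=\langle A\rangle$, and do the same for $A',B'$.
This is a partial model of DBL over $\mathbf 1$.
Its extension refutes the sequent.
\end{pf}

\subsection{Copies of events}
A \emph{copy} of a non-empty event $C$, with \emph{scale} $c\in\G$, is an injective map $\sigma$ from the events contained in $C$ to the events of the model, which preserves $\emptyset,\cup,\cap$ and satisfies:
$$
[\sigma X]=c\,[X]\quad\mbox{for }\emptyset\ne X\subset C\,.
$$
The event $\sigma C$ is its \emph{image}.
Copies can be restricted and composed, and scales multiply under composition.

\begin{proposition}\label{copies}
Let $\M$ be a model with more than four events.
\begin{enumerate}
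\item[(a)] $\M$ has no atom. For any proper $C$ and non-empty $E$, there is a copy of $C$ whose image is strictly contained in $E$.
\item[(b)] For any disjoint non-empty $U,V$, there are $c\in\G$ and disjoint $U',V'$ with proper union, such that $U'$, $V'$ and $U'\cup V'$ have the classes $c[U]$, $c[V]$ and $c[U\cup V]$.
\item[(c)] For any disjoint non-empty $U,V$ and non-empty $A$, there are disjoint $U',V'$ such that $U'$, $V'$ and $U'\cup V'$ have the classes $[A][U]$, $[A][V]$ and $[A][U\cup V]$.
\item[(d)] For any proper $C_1,\dots,C_n$ and any $g_1,\dots,g_n\in\G$, there are $c\in\G$ and copies of the $C_i$, with scales $cg_i$, whose images are pairwise disjoint.
\end{enumerate}
\end{proposition}
The proof is in appendix~\ref{app:copies}.

Interpretation: a model contains its own repeated trials.
By (c), a product of two classes is the class of an event.
By (d), any $g_1,\dots,g_n\in\G$ are, up to a common factor, the classes of pairwise disjoint events.

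\paragraph{Corollary (fair dice).}
\emph{In a model with more than four events, $\Omega$ has a partition into $n$ congruent events, for every $n\ge1$.}
\begin{pf}
Take disjoint congruent events $X_1,\dots,X_n$, with union $A$.
The events $f(X_i,A)$ form the partition.
\end{pf}
\emph{Remark.}
In~\cite[\S5.3]{dbl}, a model of b5 is sought by identifying the propositions of DBL$_\ast$ which have the same value under all strictly positive Bayesian probabilities.
The corollary gives an event $H$ which is identified with $\co H$, whereas $H\cap H$ and $H\cap\co H$ have probabilities $1/2$ and $0$.
So this identification is not compatible with conjunction.
Proposition~\ref{extension} supplies the intended models of DBL.

\section{Probability from the logic}\label{sec:proba}
\subsection{Existence of a Bayesian probability}
\begin{proposition}\label{representation}
\emph{[Representation]}
A model satisfies $\beta6$ if and only if it carries a strictly positive Bayesian probability with values in some ordered field.
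\end{proposition}
The proof uses the Artin--Schreier theorem for rings~\cite[\S4.3]{bcr}.
\emph{Let $T$ be a subset of a commutative ring which contains all the squares $r^2$ and is closed under sums and products.
If $-1\notin T$, then there is a ring morphism into an ordered field which is non-negative on $T$.}
\begin{pf}
Let $P$ be such a probability.
For any square, $P(X)P(Z)=P(Y)^2$ and $P(Y')=P(Y)$, so that:
$$
P(X)+P(Z)-P(Y)-P(Y')=\frac{\bigl(P(X)-P(Y)\bigr)^2}{P(X)}\ge0\,.
$$
Thus the first union in $\beta6$ is at least as probable as the second.
Strict positivity excludes a strict inclusion.

Conversely, assume that the model has no such probability.
We construct a violation of $\beta6$.
The model has more than four events: otherwise $A^\perp=\{\emptyset,\Omega\}$ for every proper $A$, and any strictly positive real probability is Bayesian.

\item[\emph{Step 1: a ring.}]
Let $I$ be the ideal of the group ring $\mathbb Z[\G]$ generated by the elements $[U]+[V]-[U\cup V]$, for disjoint non-empty $U,V$.
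By proposition~\ref{copies}(b), the generators with $U\cup V$ proper are sufficient.
Put $R=\mathbb Z[\G]/I$.

For $g,g'\in\G$, take disjoint events $U,V$ of classes $cg,cg'$.
Then $g+g'=c^{-1}[U\cup V]$ in $R$.
So the image of $\G$ in $R$ is closed under addition.
It follows that every element of $R$ has the form $a-b$ with $a,b\in\G$.

\item[\emph{Step 2: an identity.}]
Let $T\subset R$ be the set of the finite sums $\sum_is_ir_i^2$, with $s_i\in\G$ and $r_i\in R$.
Suppose that $-1\notin T$, and take a morphism as in the Artin--Schreier theorem.
Each $[A]$ is invertible and lies in $T$, so its image $P(A)$ is strictly positive.
Then $P$ is a strictly positive Bayesian probability, contrary to the assumption.

Hence $-1\in T$.
By step 1, some element $1+\sum_is_i(a_i-b_i)^2$, with $s_i,a_i,b_i\in\G$, belongs to $I$.
Put $x_i=s_ia_i^2$, $z_i=s_ib_i^2$ and $y_i=s_ia_ib_i$.
Then $x_iz_i=y_i^2$, and there is an identity in $\mathbb Z[\G]$:
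\begin{equation}\label{identity}
1+\sum_i(x_i+z_i-2y_i)=\sum_k\epsilon_k\,g_k\bigl([U_k]+[V_k]-[U_k\cup V_k]\bigr)\,,
\end{equation}
where $\epsilon_k=\pm1$, $g_k\in\G$, and $U_k,V_k$ are disjoint non-empty events with proper union.

\item[\emph{Step 3: two partitions of one event.}]
By proposition~\ref{copies}(d), there is $c\in\G$ for which the following events can be chosen pairwise disjoint:
\begin{itemize}
\item for each $i$, two events $Y_i,Y_i'$ of class $cy_i$\,,
\item for each $k$, the image $W_k$ of a copy $\sigma_k$ of $U_k\cup V_k$ with scale $cg_k$\,.
\end{itemize}
Let $Q$ be their union.
Each $W_k$ has the partitions $\{W_k\}$ and $\{\sigma_kU_k,\sigma_kV_k\}$.
Call them respectively \emph{left} and \emph{right} if $\epsilon_k=1$, and conversely if $\epsilon_k=-1$.
Let $(E_j)$ list the cells of all the left partitions, and $(F_l)$ those of all the right partitions.
After multiplication by $c$, identity (\ref{identity}) reads:
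$$
c+\sum_i(cx_i+cz_i)+\sum_j[E_j]=\sum_i\bigl([Y_i]+[Y_i']\bigr)+\sum_l[F_l]\,.
$$
Since $\G$ is a basis of $\mathbb Z[\G]$, the two sides have the same terms with the same multiplicities.
The events $Y_i,Y_i',F_l$ form a partition of $Q$.
Its cells can therefore be given second names $N,X_i,Z_i,H_j$, so that their classes are $c$, $cx_i$, $cz_i$ and $[E_j]$.
This gives two decompositions into disjoint non-empty events:
\begin{equation}\label{twoparts}
Q=N\cup\bigcup_i(X_i\cup Z_i)\cup\bigcup_jH_j=\bigcup_i(Y_i\cup Y_i')\cup\bigcup_jE_j\,.
\end{equation}
Each $(X_i,Z_i;Y_i,Y_i')$ is a square, and each $H_j$ is congruent to $E_j$.

\item[\emph{Step 4: doubling.}]
Apply proposition~\ref{copies}(d) to the doubled list, so as to perform step 3 twice with the same $c$, on disjoint events $Q$ and $\bar Q$.
Mark the second set of events with a bar.
Each $(H_j,\bar H_j;E_j,\bar E_j)$ is a square, since its four events are congruent.
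Collect these squares, the squares $(X_i,Z_i;Y_i,Y_i')$, and their barred versions.
By (\ref{twoparts}), the first two components of all these squares are pairwise disjoint, with union $(Q\cup\bar Q)\setminus(N\cup\bar N)$.
The last two components have union $Q\cup\bar Q$.
So $\beta6$ fails.
\end{pf}
The ordered field cannot always be $\mathbb R$.
Indeed, $\beta6$ passes to elementary extensions, and an atomless model has an elementary extension with uncountably many disjoint non-empty events.
For the logic, however, real probabilities are enough.

\subsection{Completeness}
\begin{proposition}\label{completeness}
\emph{[Completeness]}
There is a countable model $\M_L$ of $L$, carrying a strictly positive real Bayesian probability, such that the following assertions are equivalent for every sequent:
\begin{enumerate}
\item it is derivable in $L^+$,
\item it is true in every model of $L$ which carries a strictly positive real Bayesian probability,
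\item it is true in $\M_L$.
\end{enumerate}
Moreover, derivability in $L^+$ is decidable.
\end{proposition}
\begin{pf}
Propositions~\ref{lindenbaum} and~\ref{representation} show that 1 implies 2, and 3 will be a special case of 2.

Say that a partial model \emph{refutes} a sequent if events can be assigned to its subformulas as follows.
The classical connectives are respected.
All the left formulas receive $\Omega$, and no right formula does.
Finally, let $\phi$, $\psi$ and $(\psi|\phi)$ receive $A$, $B$ and $D$.
Then $D=B$ if $A$ is not proper, and otherwise $D\in A^\perp$ and $D\cap A=B\cap A$.
In the extension given by proposition~\ref{extension}, these conditions imply $D=f(B,A)$, so the sequent is false there.

Consider a sequent with $n$ subformulas which is not derivable in $L^+$.
By proposition~\ref{lindenbaum}, it fails in a model of $L$ satisfying $\beta6$.
By proposition~\ref{representation}, this model has a strictly positive Bayesian probability $P$ with values in an ordered field.
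The values of the subformulas generate a Boolean subalgebra with at most $2^n$ atoms.
Restrict $P$ and the algebras $A^\perp$ to it.
The result is a finite partial model of $L$ which refutes the sequent.

The conditions imposed on the masses of its atoms are finitely many polynomial equations and strict inequalities, with integer coefficients.
They are solvable in an ordered field, hence in its real closure, hence in $\mathbb R$ by the Tarski--Seidenberg principle~\cite{bcr}.
So the sequent is refuted by a real partial model with at most $2^n$ atoms.

Choose such a partial model for each underivable sequent.
Form the free product of these countably many Boolean algebras, with the product measure.
Different factors have no proper event in common, so each proper event of a factor can keep its algebra $A^\perp$.
This is a partial model of $L$ which refutes all the underivable sequents.
Let $\M_L$ be its extension.
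Then 3 implies 1.

It follows that a sequent with $n$ subformulas is underivable exactly when a real partial model with at most $2^n$ atoms refutes it.
Apart from the masses, there are finitely many candidates.
For each one, the existence of the masses is decided by Tarski's algorithm for the real field.
\end{pf}

\paragraph{Corollary.}
\emph{The logic $L$ itself is decidable, and there is a countable model of $L$ whose true sequents are exactly those derivable in $L$.}
\begin{pf}
Repeat the argument with $\mathbf 1$-measures, which exist on every model.
\end{pf}

\subsection{The scheme cannot be made finite}
\begin{proposition}\label{nonfinite}
There is no finite set of sequents whose substitution instances, added to $L$, derive exactly the sequents of $L^+$.
\end{proposition}
The proof is in appendix~\ref{app:finite}.
Results of this kind go back to Scott and Suppes~\cite{scottsuppes}.
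Here the obstruction comes from fields in which $-1$ is a sum of many squares, but not of few.

Interpretation: the failure of DBL to be complete is not due to a forgotten axiom.
Any finite list of sound axioms would have missed some law of the strictly positive Bayesian conditional.

\subsection{Bayes inference as a consequence of symmetry}
In this paragraph, the model has more than four events.
Probabilities are real and finitely additive, and null events are allowed.
Such a probability is Bayesian if it satisfies~(\ref{bayes}).

A probability is \emph{exchangeable} if it gives the same value to congruent events.
This is a linear condition, and it holds for every strictly positive Bayesian probability.
Let $\mathcal X$ be the convex set of the exchangeable probabilities, and let $\mathcal K$ be the set of its Bayesian members.
Both are compact for pointwise convergence.

\begin{proposition}\label{definetti}
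In a model with more than four events, $\mathcal K$ is the set of the extreme points of $\mathcal X$.
For each $\mu\in\mathcal X$, there is a unique Radon probability $m$ on $\mathcal K$ such that $\mu(A)=\int_{\mathcal K}P(A)\,dm(P)$ for every event $A$.
\end{proposition}
This is an analogue of de Finetti's theorem.
The use of extreme points is classical~\cite{hewitt,ressel}; proposition~\ref{copies}(c) is what makes it available here.
\begin{pf}
Let $\mu\in\mathcal X$.
For non-empty $A,B$, let $\mu_A(B)$ be the value of $\mu$ on any event of class $[A][B]$.
Put $\mu_A(\emptyset)=0$.
By proposition~\ref{copies}(c), $\mu_A$ is well defined and additive.
It is constant on congruent events, and its total mass is $\mu(A)$.
For proper $A$ and non-empty $B$:
$$
\mu_A(B)+\mu_{\co A}(B)=\mu_B(A)+\mu_B(\co A)=\mu_B(\Omega)=\mu(B)\,.
$$
If $\mu$ is extreme, this decomposition forces:
\begin{equation}\label{mult}
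\mu_A(B)=\mu(A)\,\mu(B)\quad\mbox{for all non-empty }A,B\,.
\end{equation}

Condition (\ref{mult}) is equivalent to $\mu\in\mathcal K$.
It implies Bayes' rule, because $[f(B,A)][A]=[A\cap B]$ when $A\cap B\ne\emptyset$, and both sides of the rule vanish otherwise.
Conversely, let $\mu$ be Bayesian and let $B$ be proper.
Proposition~\ref{copies}(c), applied to $B$ and $\co B$, gives events $U'\subset W'$ of classes $[A][B]$ and $[A]$.
Then $f(U',W')$ is congruent to $B$, and Bayes' rule for $U',W'$ is~(\ref{mult}).
The case $B=\Omega$ is trivial.

So the compact set $\mathcal K$ contains the extreme points, and $m$ exists by the Krein--Milman theorem.
By (\ref{mult}), the functions $P\mapsto P(A)$ on $\mathcal K$ are closed under products.
They include the constant $1$ and they separate points.
By the Stone--Weierstrass theorem, their integrals determine $m$.
This uniqueness also shows that every point of $\mathcal K$ is extreme.
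\end{pf}

A \emph{paradoxical covering} is a finite family of congruent pairs $(A_i,B_i)$ such that each atom of the algebra they generate lies in more of the $A_i$ than of the $B_i$.
The next statement is modeled on Tarski's alternative~\cite{tarski}.

\paragraph{Corollary.}
\emph{A model with more than four events has either a paradoxical covering or an exchangeable Bayesian probability, and not both.
Such a probability takes every rational value in $[0,1]$.}
\begin{pf}
An exchangeable probability gives the same integral to $\sum_i1_{A_i}$ and $\sum_i1_{B_i}$, which excludes a paradoxical covering.

Assume that there is no such covering.
Let $\mathcal V$ be the real span of the simple functions $1_A-1_B$, with $A,B$ congruent.
No element of $\mathcal V$ is everywhere negative: otherwise, approximating its coefficients by rationals and clearing denominators gives a paradoxical covering.
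By the Hahn--Banach theorem, the zero functional on $\mathcal V$ extends to a linear functional on the simple functions which is dominated by $\max$.
This functional is an exchangeable probability.
So $\mathcal X$ has an extreme point, which is Bayesian.
The last assertion follows from the fair dice.
\end{pf}

\paragraph{About Lewis' triviality.}
Proposition~\ref{extension} extends any strictly positive probability on a finite classical algebra to a model of DBL.
This model satisfies b6 by proposition~\ref{representation}, so the new axiom causes no triviality.
Proposition~\ref{definetti} also locates the step which Lewis' argument cannot take.
That argument writes $P$ as a mixture of its conditionings on $A$ and on $\co A$.
But a member of $\mathcal K$ is extreme in $\mathcal X$.
When $0<P(A)<1$, conditioning on $A$ must therefore destroy exchangeability.

\section{Conclusion}
For strictly positive probabilities, the deterministic logic sought by Dambreville is DBL together with the axiom of squares.
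This logic is decidable, it is the logic of a single countable model, and it has no finite axiomatization.
Each of its models carries a strictly positive Bayesian probability in some ordered field, although no number and no comparison of likelihood occurs in its language.
The same scheme completes the weaker logics DBL$_\ast$ and DBL$_0$.

Several questions remain.
The exact complexity of the three completed logics has not been determined.
Section~\ref{sec:proba} gives a criterion for Bayesian probabilities with null events only when they are exchangeable.
Finally, proposition~\ref{extension} holds over every semifield, so one may ask for the complete logic of other valuations, such as ranking functions.

\begin{thebibliography}{99}
\bibitem{bacon} A. Bacon, Stalnaker's thesis in context, \emph{Rev. Symb. Logic} 8 (2015) 131--163.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
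\bibitem{dbl} F. Dambreville, Deterministic Bayesian Logic, arXiv:cs/0411097.
\bibitem{dambreville2} F. Dambreville, Extension of Boolean algebra by a Bayesian operator; application to the definition of a Deterministic Bayesian Logic, arXiv:1109.6402.
\bibitem{domotor} Z. Domotor, \emph{Probabilistic Relational Structures and Their Applications}, Technical Report 144, Stanford University, 1969.
\bibitem{dorr} C. Dorr and M. Mandelkern, Sequence and consequence, arXiv:2411.16994.
\bibitem{fhm} R. Fagin, J. Y. Halpern and N. Megiddo, A logic for reasoning about probabilities, \emph{Inform. and Comput.} 87 (1990) 78--128.
\bibitem{fgh} T. Flaminio, L. Godo and H. Hosni, Boolean algebras of conditionals, probability and logic, \emph{Artificial Intelligence} 286 (2020) 103347.
\bibitem{gardenfors} P. G\"ardenfors, Qualitative probability as an intensional logic, \emph{J. Philos. Logic} 4 (1975) 171--185.
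\bibitem{hall} N. Hall, Back in the CCCP, in E. Eells and B. Skyrms (eds.), \emph{Probability and Conditionals}, Cambridge University Press, 1994.
\bibitem{hewitt} E. Hewitt and L. J. Savage, Symmetric measures on Cartesian products, \emph{Trans. Amer. Math. Soc.} 80 (1955) 470--501.
\bibitem{iimm} D. Ibeling, T. Icard, K. Mierzewski and M. Moss\'e, Probing the quantitative--qualitative divide in probabilistic reasoning, \emph{Ann. Pure Appl. Logic} 175 (2024) 103339.
\bibitem{kps} C. Kraft, J. Pratt and A. Seidenberg, Intuitive probability on finite sets, \emph{Ann. Math. Statist.} 30 (1959) 408--419.
\bibitem{lewis} D. Lewis, Probabilities of conditionals and conditional probabilities, \emph{Philos. Review} 85 (1976) 297--315.
\bibitem{pfister} A. Pfister, Zur Darstellung von $-1$ als Summe von Quadraten in einem K\"orper, \emph{J. London Math. Soc.} 40 (1965) 159--165.
\bibitem{ressel} P. Ressel, De Finetti-type theorems: an analytical approach, \emph{Ann. Probab.} 13 (1985) 898--922.
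\bibitem{scott} D. Scott, Measurement structures and linear inequalities, \emph{J. Math. Psych.} 1 (1964) 233--247.
\bibitem{scottsuppes} D. Scott and P. Suppes, Foundational aspects of theories of measurement, \emph{J. Symb. Logic} 23 (1958) 113--128.
\bibitem{segerberg} K. Segerberg, Qualitative probability in a modal setting, in \emph{Proceedings of the Second Scandinavian Logic Symposium}, North-Holland, 1971.
\bibitem{stalnaker} R. Stalnaker, Probability and conditionals, \emph{Philos. Sci.} 37 (1970) 64--80.
\bibitem{tarski} A. Tarski, Algebraische Fassung des Ma{\ss}problems, \emph{Fund. Math.} 31 (1938).
\bibitem{fraassen} B. van Fraassen, Probabilities of conditionals, in W. Harper and C. Hooker (eds.), \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, vol.~I, Reidel, 1976.
\bibitem{neumann} J. von Neumann, Various techniques used in connection with random digits, \emph{Nat. Bur. Standards Appl. Math. Ser.} 12 (1951) 36--38.
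\end{thebibliography}

\appendix
\section{Proof: sequents and models}\label{app:lind}
Soundness is checked directly on the axioms and on the two rules.

Assume that $\Gamma\vdash\Delta$ is not derivable.
Call a pair $(T,F)$ of sets of formulas \emph{consistent} if no derivable sequent has its left side in $T$ and its right side in $F$.
By CUT and STRUCT, any formula can be added to one of the two sides of a consistent pair.
So $(\Gamma,\Delta)$ extends to a consistent pair $(T,F)$ which covers the language.
The two sets are disjoint, since $\phi\vdash\phi$ is derivable.
Consequently, any derivable sequent whose left side is in $T$ has a right formula in $T$.

In particular, $T$ contains the tautologies, is closed under modus ponens, and omits $\bot$.
Identify $\phi$ and $\psi$ when $\phi\leftrightarrow\psi\in T$.
By axiom r, the quotient is a Boolean algebra with an operation $f$.
A formula has the value $\Omega$ exactly when it is in $T$, so $\Gamma\vdash\Delta$ is false.
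Every event is the value of a formula, and the axioms are closed under substitution.
So the axioms of $L$ and the sequents of $\Sigma$ are true.

It remains to check m1 and m2.
Let $A\ne\emptyset$.
Axiom b1 gives $f(\Omega,A)=f(A,A)=\Omega$.
With b2, the map $f(\cdot,A)$ is a normal modal operator, so it preserves intersections.
It preserves complements by b4.
Axiom b3, applied to $B$ and to $\co B$, gives $A\cap f(B,A)=A\cap B$.
Axiom e gives $f(B,\emptyset)=B$.
Axiom p, applied to $\co D$ and $A$, gives m2.
Axioms b5.weak.A and b5 transcribe the two optional conditions.

\section{Proof: extension of a partial model}\label{app:ext}
To \emph{adjoin a variable} with weights $p_1,\dots,p_k\in S$, of sum $1$, is to form the free product of the algebra with an algebra having $k$ atoms of these masses, and to take the product measure.
A \emph{coin} is the case $k=2$.
Events outside the previous algebra are called \emph{new}.

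\paragraph{One step.}
Let $A$ be proper and let $B$ be any event.
We extend the partial model so that some $D\in A^\perp$ satisfies $D\cap A=B\cap A$.

Each atom $s$ of $A^\perp$ meets $A$ and $\co A$, by $P$-independence.
Put:
$$
p_s=\frac{P(s\cap A\cap B)}{P(s\cap A)}\,,\qquad q_s=\frac{P\bigl((s\cap A)\setminus B\bigr)}{P(s\cap A)}\,.
$$
If $p_s=0$, let $C_s=\emptyset$.
If $q_s=0$, let $C_s=\Omega$.
Otherwise, adjoin a coin $C_s$ with weights $p_s,q_s$.
Define:
$$
D=(A\cap B)\cup\bigcup_s\bigl((s\setminus A)\cap C_s\bigr)\,.
$$
Then $P(s\cap D\cap A)=P(s)\,p_s\,P(A)$ and $P\bigl((s\cap D)\setminus A\bigr)=P(s)\,p_s\,P(\co A)$.
Their sum is $P(s\cap D)=P(s)\,p_s$.
So $s\cap D$ is $P$-independent of $A$.
The same holds for $s\setminus D$, with $q_s$.
By additivity, all the elements of the finite algebra $\mathcal A$ generated by $A^\perp$ and $D$ are $P$-independent of $A$.

Every $E\in\mathcal A\setminus A^\perp$ is new.
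Indeed, $E$ splits some atom $s$.
Then a coin was adjoined for $s$, and on the non-empty event $s\setminus A$, the event $E$ coincides with $C_s$ or with $\co C_s$.

Now make the following changes:
\begin{itemize}
\item in all cases, replace $A^\perp$ by $\mathcal A$\,,
\item for DBL$_\ast$ and DBL, also replace $(\co A)^\perp$ by $\mathcal A$\,,
\item for DBL, put $E^\perp=\langle A\rangle$ for each new $E\in\mathcal A$\,.
\end{itemize}
The last clause respects $P$-independence, because $E$ and $\co E$ both belong to $\mathcal A$.
It overwrites nothing, because $E$ is new.
For DBL, the added relations link $A$ and $\co A$ with the new elements of $\mathcal A$, in both directions, so symmetry is preserved.
The result is a partial model of $L$.

\paragraph{Limit.}
All the algebras are countable.
By a diagonal enumeration, the step can be iterated so that every pair $(A,B)$ which ever appears is treated.
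Take the union of the algebras, of the measures, and of the successive algebras $A^\perp$.

For proper $A$, the map $D\mapsto D\cap A$ now sends $A^\perp$ onto the events contained in $A$.
It is injective, since non-empty elements of $A^\perp$ meet $A$.
Let $f(B,A)$ be the preimage of $B\cap A$, and put $f(B,\emptyset)=f(B,\Omega)=B$.
Then m1 holds, and for proper $A$, the equality $f(D,A)=D$ is equivalent to $D\in A^\perp$.
So the measure is Bayesian, and this gives m2.
The conditions for DBL$_\ast$ and DBL pass to the union for proper events, and are automatic for $\emptyset$ and $\Omega$.

\section{Proof: copies of events}\label{app:copies}
Two basic copies are used.
For $A\ne\emptyset$, the map $X\mapsto f(X,A)$ is a copy of $A$ with scale $[A]^{-1}$.
For proper $A$, the map:
$$
\tau_A:X\mapsto f(X,A)\setminus A
$$
is a copy of $A$ with image $\co A$ and scale $[\co A]/[A]$.
Its injectivity comes from m2.
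Notice that $f(X,A)$ is proper whenever $\emptyset\ne X\subsetneq A$, since its trace on $A$ is $X$.

\paragraph{Proof of (a).}
Suppose that $E$ is an atom.
Since there are more than four events, $\co E$ is neither empty nor an atom.
Then $\tau_{\co E}$ splits $E$, a contradiction.

Let $C$ be proper and $E$ non-empty.
As there is no atom, there are disjoint non-empty events $N\subset\co C$ and $E'\subsetneq E$.
The map $\tau_{\co N}$ copies $C$ into $N$, and $\tau_{\co E'}$ copies $N$ into $E'$.

\paragraph{Proof of (b).}
If $U\cup V$ is proper, there is nothing to do.
Otherwise $V=\co U$.
Take $\emptyset\ne X\subsetneq U$ and $D=f(X,U)$.
Then $U'=D\cap U$, $V'=D\setminus U$ and $c=[D]$ are suitable.

\paragraph{Proof of (c).}
We first show that, for proper $C$ and non-empty $B$:
\begin{equation}\label{enlarge}
\mbox{there are a copy }\sigma\mbox{ of }C\mbox{ and a proper }C'\supset\sigma C\mbox{ with }[\sigma C]=[B][C']\,.
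\end{equation}
Indeed, take $\sigma C\subsetneq B$ by (a), and put $C'=f(\sigma C,B)$.

Let $U_0,V_0$ be given by (b), and let $C_0$ be their union.
Apply (\ref{enlarge}) to $C_0$ and $U\cup V$, obtaining $\sigma_1,C_1$.
Apply it to $C_1$ and $A$, obtaining $\sigma_2,C_2$.
The map $X\mapsto f(\sigma_2\sigma_1X,C_2)$ is a copy of $C_0$, and its image has the class:
$$
\frac{[\sigma_2\sigma_1C_0]}{[C_2]}=\frac{[\sigma_1C_0]}{[C_1]}\cdot\frac{[\sigma_2C_1]}{[C_2]}=[U\cup V]\,[A]\,.
$$
A copy preserves quotients of classes, so the images of $U_0$ and $V_0$ are the required events.

\paragraph{Proof of (d).}
Call \emph{odds} the elements $[\co A]/[A]$, with $A$ proper.
They are closed under inversion.
For disjoint non-empty $U,V$, the quotient $[V]/[U]$ is the odds of $f(U,U\cup V)$, whose complement is $f(V,U\cup V)$.
For proper $A$, take $\emptyset\ne X\subsetneq A$, $Y=A\setminus X$ and $D=f(X,A)$.
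Then $Y$ is disjoint from $X$ and from $D$, and:
$$
[A]=\frac{[X]}{[D]}=\frac{[X]}{[Y]}\cdot\frac{[Y]}{[D]}\,.
$$
So every element of $\G$ is a non-empty product of odds.

Let $C$ be proper and let $\lambda=[\co A]/[A]$.
Take a copy $\sigma$ of $C$ with $\sigma C\subsetneq A$.
Then $\sigma$ and $\tau_A\sigma$ are copies of $C$ with disjoint images, and the quotient of their scales is $\lambda$.
The union of their images is $f(\sigma C,A)$, which is proper.
The operation can therefore be repeated on this union.
For any odds $\lambda_1,\dots,\lambda_k$, this gives $2^k$ copies of $C$ with pairwise disjoint images, and with scales:
$$
c\prod_{j\in J}\lambda_j\,,\qquad J\subset\{1,\dots,k\}\,,
$$
for some $c\in\G$.
The case $\lambda_1=\lambda_2$ is von Neumann's device for obtaining a fair coin~\cite{neumann}.

Finally, fix a proper $C$ and $n$ disjoint non-empty parts of it.
By (a), copy $C_i$ into the $i$-th part, with some scale $c_i$.
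Write $g_i/c_i=\prod_{j\in J_i}\lambda_j$, where the index sets $J_i$ are non-empty and pairwise disjoint.
Compose the copy of $C_i$ with the copy of $C$ indexed by $J_i$.
The scale is $cg_i$, and the images are pairwise disjoint.

\section{Proof: no finite axiomatization}\label{app:finite}
We construct models $\M_m$ of DBL which violate $\beta6$, while their ultraproduct satisfies it.
The construction uses Pfister's theorem~\cite{pfister}: \emph{for each $m$, there is a field $K_m$ of characteristic zero in which $-1$ is a sum of $2^m$ squares, and of no fewer.}

\subsection{The initial partial model}
Write $-1=\sum_ic_i^2$ in $K_m$.
Let $S_m$ be the set of the Laurent series in $K_m((t))$ whose lowest coefficient is a positive rational.
It is a semifield.

Take a finite Boolean algebra with atoms $N$, $T$ and $X_i,Z_i,Y_i,Y_i'$ for $1\le i\le2^m$.
Give them masses proportional to:
$$
N:\ 1\,,\qquad T:\ t^2\,,\qquad X_i:\ (1+c_it)^2\,,\qquad Z_i:\ 1\,,\qquad Y_i,Y_i':\ 1+c_it\,.
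$$
This is a partial model of DBL over $S_m$, with all the algebras $A^\perp$ trivial.
Put $E=T\cup\bigcup_i(X_i\cup Z_i)$ and $F=\bigcup_i(Y_i\cup Y_i')$.
The difference $P(E)-P(F)$ is proportional to $t^2+\sum_ic_i^2t^2=0$.
So $P$ satisfies the proportions:
\begin{equation}\label{proportions}
X_i:Y_i=Y_i':Z_i\,,\qquad Y_i:Y_i'=Y_i':Y_i\,,\qquad E:F=F:E\,.
\end{equation}

\subsection{Imposing a proportion}
Let $U_0:V_0=U_3:V_3$ be one of these proportions, and let $\rho$ be the common ratio.
Its four events are disjoint from $N$.
Adjoin a variable with five weights, proportional to $\rho,1,\rho,1,1$.
Let $U_1,V_1,U_2,V_2$ be the intersections of $N$ with its first four values.
For $j=0,1,2$, put $G_j=U_j\cup U_{j+1}$ and $H_j=V_j\cup V_{j+1}$.
Since all the pairs $(U_j,V_j)$ have the ratio $\rho$, one may define:
$$
p_j=\frac{P(U_j)}{P(G_j)}=\frac{P(V_j)}{P(H_j)}\,,\qquad q_j=\frac{P(U_{j+1})}{P(G_j)}=\frac{P(V_{j+1})}{P(H_j)}\,.
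$$
Adjoin a coin $C_j$ with weights $p_j,q_j$, and put:
$$
D_j=U_j\cup V_j\cup\bigl(C_j\setminus(G_j\cup H_j)\bigr)\,.
$$
The event $D_j$ divides each of the three atoms of $\langle G_j,H_j\rangle$ in the proportions $p_j,q_j$.
So $P$-independence is respected by setting:
$$
D_j^\perp=(\co D_j)^\perp=\langle G_j,H_j\rangle\,,\qquad B^\perp=\langle D_j\rangle\ \mbox{ for proper }B\in\langle G_j,H_j\rangle\,.
$$
These settings do not conflict.
Indeed, the nine events $G_j$, $H_j$, $G_j\cup H_j$ select on $N$ nine different non-empty sets of the first four values, and never the fifth.
So they are new, and distinct up to complementation.
Each $D_j$ depends on its own coin.
The result is thus a partial model of DBL.

Any measure $P'$ which respects these independences satisfies:
$$
\frac{P'(U_j)}{P'(V_j)}=\frac{P'(G_j)}{P'(H_j)}=\frac{P'(U_{j+1})}{P'(V_{j+1})}\quad\mbox{for }j=0,1,2\,.
$$
Hence it satisfies the proportion $U_0:V_0=U_3:V_3$.

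Impose in this way all the proportions (\ref{proportions}), one after the other.
Proposition~\ref{extension} then gives a model $\M_m$ of DBL with a Bayesian $S_m$-measure $P_m$.
Suppose that $\M_m$ carries a strictly positive Bayesian probability $P'$ in an ordered field.
Then (\ref{proportions}) gives $P'(Y_i)=P'(Y_i')$, $P'(X_i)P'(Z_i)=P'(Y_i)^2$ and $P'(E)=P'(F)$.
But the first two equalities imply $P'(E)-P'(F)\ge P'(T)>0$.
By proposition~\ref{representation}, $\M_m$ violates $\beta6$.

\subsection{Limit}
Take ultraproducts along a non-principal ultrafilter on the integers $m$.
Denote by $\M^\ast$, $P^\ast$, $K^\ast$ and $\mathbb F$ those of $\M_m$, $P_m$, $K_m$ and $K_m((t))$.
By \L o\'s's theorem, $-1$ is not a sum of squares in $K^\ast$.
So $K^\ast$ can be ordered, and we fix an order.

Taking lowest coefficients in each factor gives a multiplicative map $\ell:\mathbb F\setminus\{0\}\to K^\ast\setminus\{0\}$, with $\ell(-1)=-1$.
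If $\ell(x)+\ell(y)\ne0$, then $x+y\ne0$, and $\ell(x+y)$ is one of $\ell(x)$, $\ell(y)$ and $\ell(x)+\ell(y)$, since this holds in each factor.
Hence $\mathbb F$ is ordered by declaring $x>0$ when $\ell(x)>0$.

Every positive rational is a sum of four rational squares.
So, for $A\ne\emptyset$, the element $\ell\bigl(P^\ast(A)\bigr)$ is a non-zero sum of four squares, and $P^\ast(A)>0$.
Thus $P^\ast$ is a strictly positive Bayesian probability, and $\M^\ast$ satisfies $\beta6$.

Suppose now that a finite set $\Sigma$ of sequents axiomatizes $L^+$ over $L$.
The structures $\M_m$ and $\M^\ast$ are models of DBL, hence of $L$.
The sequents of $\Sigma$ are derivable in $L^+$, so they are true in $\M^\ast$.
Their truth is expressed by one first-order sentence, so they are true in some $\M_m$.
By soundness, b6 is then true in $\M_m$, a contradiction.

\end{document}
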